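# On the constraint solvers that can be written with single heads in CHR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple heads are believed to be necessary for writing constraint solvers in Constraint Handling Rules (CHR), but the known separation results do not say which solvers need them. We answer this question for all finite constraint languages over finite domains. We assume that the only built-in is equality of finite terms, that rules may fire in any order, and that goals are translated uniformly, atom by atom. Auxiliary predicates and function symbols are unrestricted, and only failure is observed.

We first show that one terminating program detects every inconsistency that any sound single-headed program can detect. Consequently, single heads can neither derive $x=y$ from $x\le y$ and $y\le x$ nor refute the four binary clauses on two variables. Two heads suffice for every language.

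We then prove that a language has a complete single-headed solver if and only if it has bounded width and has random polymorphisms of all arities that are totally symmetric in law. This condition is decidable. The class it defines lies strictly between width one and bounded width.

## 1. Introduction

Constraint Handling Rules [Frühwirth 1998] lets a programmer define new constraints by guarded rewriting rules on top of a built-in solver, typically unification. A rule can have several atoms in its head. The usual justification is that a solver must look at several constraints together, as the antisymmetry rule for an order does.

Di Giusto, Gabbrielli and Meo [2012] gave formal support to this view. They showed that the single-headed fragment CHR$_1$ is Turing complete in the presence of function symbols, and that CHR nevertheless has no encoding into it which is compositional on goals and preserves answers. Their arguments depend on which user-defined atoms remain in the final store. They do not exclude a single-headed program which detects all inconsistencies and leaves auxiliary atoms behind. Such programs exist for nontrivial problems. For example,

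```
edge(X,Y)  <=> X = c(P,Q), Y = c(Q,P), watch(P,Q).
watch(P,P) <=> false.
```

fails exactly on the graphs that are not 2-colourable. So the original question remains: *which constraint solvers can be written with single heads?*

We answer it for finite constraint languages over finite domains, under three assumptions.

1. The only built-in is equality of finite terms, in guards and in bodies.
2. The semantics is the standard nondeterministic one, so no computation may fail on a satisfiable goal.
3. Each atom of a goal is translated by a fixed template.

Programs may use any auxiliary predicates and terms, may bind the variables of the goal, and need not terminate.

Our first result (Theorem 3.4) identifies a strongest single-headed solver. It propagates equivalences between statements of the form $x\in U$, and it stops after linearly many rule applications. No sound single-headed program refutes a goal that this solver misses. This gives separations from two-headed CHR in which only failure is observed.

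Our main result (Theorem 5.8) classifies the languages for which a complete single-headed solver exists. Arc consistency is known to solve exactly the languages with polymorphisms, of all arities, whose value depends only on the set of their arguments. For single heads, the polymorphism may be chosen at random, and only the *distribution* of its value must depend on that set alone. This property together with bounded width is necessary and sufficient.

Section 2 fixes the definitions and states the results we import. Section 3 constructs the strongest solver, Section 4 derives the separations, and Section 5 proves the classification. Related work is discussed in Section 6.

## 2. Preliminaries

### 2.1 Syntax and operational semantics

Terms are finite first-order terms. Built-in constraints are equations, and `false` abbreviates $0=1$. A program is a finite set of simplification rules $H\Leftrightarrow C\mid B$ and propagation rules $H\Rightarrow C\mid B$. The head $H$ consists of user-defined atoms, the guard $C$ of equations, and the body $B$ of constraints of both kinds. In CHR$_n$ every head has at most $n$ atoms.

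A configuration $\langle G,K,d\rangle$ has a goal $G$, a multiset $K$ of user-defined atoms and a set $d$ of equations, called the *store*. The transition **Solve** moves an equation from $G$ to $d$, and **Introduce** moves an atom from $G$ to $K$.

A freshly renamed rule applies to atoms $H'$ of $K$ if $d$ entails $\exists\bar y\,(H=H'\wedge C)$, where $\bar y$ lists the variables of $H$ and $C$. Entailment means that every unifier of $d$ can be extended to $\bar y$ so as to solve these equations. It suffices to check one most general unifier. The application adds $B$ to $G$ and $H=H'$ to $d$. **Simplify** also removes $H'$, while **Propagate** keeps it.

A computation *fails*, and stops, when its store has no unifier. Our proofs also apply if guards are added to the store, or if a history prevents repeated propagation on the same atoms.

### 2.2 Constraint languages and solvers

A *language* $\Gamma$ is a finite set of nonempty relations of positive arity on a finite set $A$, with $m=|A|\ge2$. An *instance* is a finite multiset of atoms $R(x_1,\dots,x_k)$, where $R\in\Gamma$ and the $x_i$ are variables, not necessarily distinct. A *solution* is an assignment of values in $A$ that satisfies every atom.

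A *translation* assigns to each $R$ a goal $\gamma_R(X_1,\dots,X_k,\bar Z)$. Here $\bar Z$ is a possibly empty tuple of global variables, shared by all atoms and absent from instances. The goal $[\![I]\!]$ is obtained by replacing each atom $R(\bar x)$ of $I$ by $\gamma_R(\bar x,\bar Z)$. Variables local to one atom need no separate provision, since a rule can create them.

**Definition 2.1 (Solver).** A *solver* for $\Gamma$ is a program with a translation that is *sound*: if $I$ is satisfiable, then no computation from $[\![I]\!]$ fails. It *refutes* $I$ if some computation from $[\![I]\!]$ fails. It is *complete* if it refutes every unsatisfiable instance.

This weak notion of completeness strengthens our negative results. The complete solvers that we construct always terminate, and on an unsatisfiable instance all their maximal computations fail.

### 2.3 Polymorphisms and bounded width

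Operations on $A$ act on tuples coordinatewise. An operation $f:A^N\to A$ is a *polymorphism* of $\Gamma$ if $f(t^1,\dots,t^N)\in R$ whenever $R\in\Gamma$ and $t^1,\dots,t^N\in R$. It is *idempotent* if $f(a,\dots,a)=a$ for all $a$.

A language has *bounded width* if a Datalog program recognizes its unsatisfiable instances [Feder and Vardi 1998]. We use the following results of Larose and Zádori [2007], Barto and Kozik [2014] and others. They are collected in [Barto and Kozik 2016, Sections 2.3 and 3.2–3.4].

**Theorem 2.2.**

(a) *If $\Gamma$ has bounded width, so does every language on a power $A^\kappa$ whose relations are preserved by all polymorphisms of $\Gamma$.*

(b) *Bounded width is decidable.*

(c) *If $\Gamma$ has bounded width and all its unary polymorphisms are bijections, then it has an idempotent polymorphism $g$ with $g(b,a,a,a)=g(a,b,a,a)=g(a,a,b,a)=g(a,a,a,b)$ for all $a,b$.*

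A *network* is a finite simple graph without isolated nodes, with a nonempty set $P_u$ at each node and a relation $P_{uw}\subseteq P_u\times P_w$ for each pair of adjacent nodes. Each $P_{uw}$ projects onto both factors, and $P_{wu}$ is its converse. For a walk $p$ starting at $u$ and a set $B\subseteq P_u$, let $B+p$ be the image of $B$ under the successive relations of $p$. We write $-p$ for the reversed walk.

**Theorem 2.3** [Barto and Kozik 2014; 2016, Theorem 5.5]. *Suppose that the relations of a network belong to a language of bounded width. Suppose also that, for every node $u$, every $B\subseteq P_u$ and all closed walks $p,q$ at $u$:*

- (W1) *$B+p=B$ implies $B-p=B$;*
- (W2) *$B+p+q=B$ implies $B+p=B$.*

*Then one can choose an element of each $P_u$ so that all the relations hold.*

Such networks are called *weak Prague instances*.

## 3. On the strongest solver in CHR$_1$

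A *literal* is a pair $(x,U)$ with $U\subseteq A$, to be read as $x\in U$. For a set $T$ of tuples, put $T[i,U]=\{t\in T: t_i\in U\}$. The next definition describes a state in which no atom can derive a new equivalence between literals.

**Definition 3.1 (Labelling).** A *labelling* of $I$ gives a name $\ell(x,U)$ to each literal on a variable of $I$, with $\ell(x,\emptyset)=0$ and $\ell(x,A)=1$. It also gives a nonempty set $T_\alpha\subseteq R$ to each occurrence $\alpha=R(x_1,\dots,x_k)$ of an atom, so that for all $i,j,U,V$,

$$\ell(x_i,U)=\ell(x_j,V)\iff T_\alpha[i,U]=T_\alpha[j,V].\tag{1}$$

Put $D_x=\{a:\ell(x,\{a\})\neq0\}$. By (1), the $i$-th projection of $T_\alpha$ is $D_{x_i}$. Also by (1), if $x_i$ and $x_j$ are the same variable, then $t_i=t_j$ for all $t\in T_\alpha$.

We define a program $\mathcal U_\Gamma$ which searches for a labelling. Its translation is the identity. For a $k$-ary relation $R$, take variables $N_{i,U}$ for $i\le k$ and $\emptyset\ne U\subsetneq A$. Let $\bar N_i$ list those with first index $i$, in a fixed order of the sets $U$, and let $\bar N$ list them all. Let $N_{i,\emptyset}$ and $N_{i,A}$ stand for the constants $0$ and $1$.

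For $T\subseteq R$, let $\mathit{Eq}(T)$ consist of all equations $N_{i,U}=N_{j,V}$ with $T[i,U]=T[j,V]$. Note that $\mathit{Eq}(\emptyset)$ contains $0=1$. The rules are

$$R(X_1,\dots,X_k)\ \Leftrightarrow\ X_1=v(\bar N_1),\dots,X_k=v(\bar N_k),\ \mathit{Eq}(R),\ s_{R,R}(\bar N)$$

and, whenever $T[i,U]\ne T[j,V]$,

$$s_{R,T}(\bar N)\ \Leftrightarrow\ N_{i,U}=N_{j,V}\ \mid\ \mathit{Eq}(T'),\ s_{R,T'}(\bar N),$$

where $T'=\{t\in T: t_i\in U\text{ iff }t_j\in V\}$.

**Lemma 3.2.** *The program $\mathcal U_\Gamma$ is sound and makes at most $|R|+1$ rule applications for each atom $R(\bar x)$ of the instance. If a maximal computation on $I$ does not fail, then $I$ has a labelling.*

*Proof.* The bound holds because $T'\subsetneq T$.

Let $h$ be a solution. In every rule application descending from an atom $R(\bar x)$, give $N_{i,U}$ the truth value of $h(x_i)\in U$. Give $X_i$ and $x_i$ the corresponding term $v(\dots)$. By induction, this substitution solves all generated equations, and $h(\bar x)$ belongs to the current set $T$ of the atom. Indeed, an entailed guard is true under the substitution, so $h(\bar x)\in T'$, and then $\mathit{Eq}(T')$ is true as well. Thus no computation fails.

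Now take a final configuration whose store has a most general unifier $\theta$. For $\emptyset\neq U\subsetneq A$, let $\ell(x,U)$ be the argument of $x\theta$ indexed by $U$. Let $T_\alpha$ be the last set of $\alpha$. Since $\theta$ solves $\mathit{Eq}(T_\alpha)$, this set is nonempty and (1) holds from right to left. The converse holds because no rule applies. ∎

The next lemma is the central fact about single heads. We replace each atom $\alpha$ by one copy for each tuple in $T_\alpha$, which produces a satisfiable instance. All the copies then imitate $\alpha$. A form of anti-unification transfers unifiers from the copies back to the original computation.

**Lemma 3.3.** *If $I$ has a labelling, then no CHR$_1$ solver refutes $I$.*

*Proof.* **Generalizing families of terms.** By (1), for each atom $\alpha$ we can choose an injection $\nu_\alpha$ from the subsets of $T_\alpha$ to names such that $\nu_\alpha(T_\alpha[i,U])=\ell(x_i,U)$. Subsets not of this form receive new names. In particular, $\nu_\alpha(T_\alpha)=1$.

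For a map $F$ from $T_\alpha$ to terms, define a term $\tau_\alpha(F)$ recursively. If all the values of $F$ have the same root function symbol, say $F(t)=g(F_1(t),\dots,F_r(t))$ with $r\ge0$, put

$$\tau_\alpha(F)=g(\tau_\alpha(F_1),\dots,\tau_\alpha(F_r)).$$

Otherwise let $\tau_\alpha(F)$ be a variable $W_e$ indexed by the finite set

$$e=\{(s,\nu_\alpha(F^{-1}(s))): s\in F(T_\alpha)\}.$$

The same variables $W_e$ are used for all atoms. We need three properties.

(a) The map $\tau_\alpha$ commutes with function symbols, by definition.

(b) For each $t\in T_\alpha$ there is a substitution $\pi_{\alpha,t}$ with $\tau_\alpha(F)\pi_{\alpha,t}=F(t)$ for all $F$. Since $\nu_\alpha$ is injective, the index $e$ determines $F$ once $\alpha$ is fixed. So we can send $W_e$ to $F(t)$ and conclude by induction on terms.

(c) If $F(t)=\varphi(t_i)$ for a map $\varphi$ on $D_{x_i}$, then $\tau_\alpha(F)$ depends only on the variable $x_i$ and on $\varphi$. This follows by induction, because $F$ has the same values as $\varphi$ and the name of $F^{-1}(s)$ is $\ell(x_i,\varphi^{-1}(s))$. Likewise, if $F$ is constant, then $\tau_\alpha(F)$ depends only on its value.

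**Copying a computation.** Take variables $Y_a$ for $a\in A$. For each $\alpha=R(x_1,\dots,x_k)$ and each $t\in T_\alpha$, put an atom $R(Y_{t_1},\dots,Y_{t_k})$ into a new instance $I^*$. The assignment $Y_a\mapsto a$ is a solution of $I^*$.

Fix a CHR$_1$ solver and a computation from $[\![I]\!]$. Since heads are single, every atom and every equation in the computation descends from exactly one atom $\alpha$ of $I$, its *owner*. Transitions do not apply substitutions. Hence such a constraint contains only arguments of $\alpha$, global variables, and variables introduced by rule applications owned by $\alpha$. Call these the variables *available* to $\alpha$.

For $t\in T_\alpha$, let $\rho_{\alpha,t}$ send $x_i$ to $Y_{t_i}$, fix the global variables, and send each introduced variable $y$ to a new variable $y_t$. This is well defined even if $\alpha$ has repeated arguments. Given a configuration $S$, obtain $S^*$ by replacing every constraint $b$ with owner $\alpha$ by its copies $b\rho_{\alpha,t}$, for $t\in T_\alpha$. If $S$ is initial, then $S^*$ is the initial configuration for $[\![I^*]\!]$.

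Suppose that $\theta$ unifies the store of $S^*$. There is a substitution $\sigma$ such that

$$s\sigma=\tau_\alpha\big(t\mapsto s\rho_{\alpha,t}\theta\big)\tag{2}$$

for every $\alpha$ and every term $s$ in the variables available to $\alpha$. To see this, use (2) to define $\sigma$ on variables. By (c), different atoms give the same value to a variable they share. By (a), the formula extends to terms. Since $\theta$ solves every copy of every equation in the store of $S$, formula (2) shows that $\sigma$ unifies that store.

**The copies can follow.** We prove by induction along the computation that $S^*$ is reachable from $[\![I^*]\!]$. By soundness, no configuration reached in this way is failed.

A Solve or Introduce transition is imitated by performing it on each copy. Suppose instead that a rule with head $H$ and guard $C$ is applied to an atom $H'$ with owner $\alpha$. Let $\theta$ be a most general unifier of the store of $S^*$, and define $\sigma$ by (2). The rule is applicable in $S$, so there is a substitution $\eta$ on its variables such that $H\eta=H'\sigma$ and $\eta$ solves $C$. By (b) and (2),

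$$H\eta\pi_{\alpha,t}=H'\rho_{\alpha,t}\theta,$$

and $\eta\pi_{\alpha,t}$ still solves $C$. As $\theta$ is most general, the rule is applicable to every copy of $H'$ in $S^*$.

Entailment persists when the store grows, so we can apply the rule to the copies one after another, using the fresh variables $y_t$. A propagation history causes no difficulty, since each copy has undergone the same rule applications as its original. This completes the induction.

Thus the store of $S^*$ is always unifiable, and by (2) so is the store of $S$. ∎

The two lemmas immediately give the following result.

**Theorem 3.4.** *For every language $\Gamma$ and instance $I$, the following are equivalent:*

1. *some CHR$_1$ solver for $\Gamma$ refutes $I$;*
2. *$I$ has no labelling;*
3. *every maximal computation of $\mathcal U_\Gamma$ on $I$ fails.*

*In particular, $\Gamma$ has a complete CHR$_1$ solver if and only if every instance with a labelling is satisfiable.*

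## 4. Separating CHR and CHR$_1$ by considering failure

### 4.1 What a single head cannot detect

Call a relation $R$ *loose* if the sets $R[i,U]$, over all positions $i$ and all $\emptyset\ne U\subsetneq A$, are pairwise distinct, nonempty and different from $R$.

**Corollary 4.1.** *No CHR$_1$ solver refutes an instance in which every atom has a loose relation and pairwise distinct arguments.*

*Proof.* Give a different new name to every literal $(x,U)$ with $\emptyset\ne U\subsetneq A$, and take $T_\alpha=R$. This is a labelling. ∎

The relation defined by a clause on two distinct Boolean variables is loose. Hence no single-headed solver refutes

$$x\vee y,\qquad x\vee\neg y,\qquad \neg x\vee y,\qquad \neg x\vee\neg y.$$

The relations $\ne$ and $\le$ on $\{0,1,2\}$ are also loose. In both, the projections are full and any two first coordinates have a common partner, so $R[1,U]=R[2,V]$ forces $U$ to be empty or full. Thus no single-headed solver for 3-colouring refutes any loopless graph.

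We also obtain a result about the program for *Lessequal* discussed by Di Giusto et al., with no condition on the atoms that remain at the end.

**Corollary 4.2.** *Consider a CHR$_1$ program with a translation for $\le$. Suppose that it never fails on an instance. Suppose also that, whenever a reachable store entails $x=y$ for instance variables $x,y$, this equality holds in all integer solutions. Then no reachable store entails an equality between distinct instance variables, even on the instance $x\le y,\ y\le x$.*

*Proof.* Translate $\ne$ by a new predicate with the single rule $\mathit{neq}(X,X)\Leftrightarrow\mathtt{false}$. The hypotheses make the extended program sound for $\{\le,\ne\}$ on $\{0,1,2\}$. If the original program derived $x=y$ on $I$, the extended one would refute $I$ together with $x\ne y$. But this instance has the labelling of Corollary 4.1, with $T_\alpha$ the diagonal for atoms of the form $z\le z$. ∎

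### 4.2 Two heads suffice

**Proposition 4.3.** *Every language has a terminating complete CHR$_2$ solver with just one two-headed rule.*

*Proof.* Let the term $F_R(\bar X)$ represent the formula $\bigvee_{t\in R}\bigwedge_i \mathit{is}(X_i,t_i)$, using binary symbols `or` and `and`. Translate $R(\bar X)$ into $\mathit{sys}(F_R(\bar X)),\ \mathit{test}(F_R(\bar X))$, and use these rules:

```
sys(F), sys(G)           <=> sys(and(F,G)), test(and(F,G)).
test(F)                  <=> ref([F],[],B), alarm(B).
alarm(1)                 <=> false.
ref([and(F,G)|L],S,B)    <=> ref([F,G|L],S,B).
ref([or(F,G)|L],S,B)     <=> ref([F|L],S,B1), ref([G|L],S,B2),
                             both(B1,B2,B).
ref([is(X,V)|L],S,B)     <=> ref(L,[is(X,V)|S],B), scan(is(X,V),S,B).
scan(F,[G|S],B)          <=> clash(F,G,B), scan(F,S,B).
clash(is(X,a),is(X,b),B) <=> B = 1.    (for all distinct a,b in A)
both(1,1,B)              <=> B = 1.
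```

The atom $\mathit{test}(F)$ develops the finite tableau of $F$ without instantiating its variables. It leads to failure exactly when every branch gives some variable two values, that is, when $F$ is unsatisfiable. Every tested formula represents a subinstance, so the program is sound. The first rule decreases the number of $\mathit{sys}$ atoms, and a maximal computation that does not fail must have tested the whole instance. ∎

**Remark 4.4.** The assumption on the semantics is necessary. Translate $R(\bar X)$ into $\mathit{reg}(F_R(\bar X),Z)$, with $Z$ global, and replace the two-headed rule by

```
reg(F,[G|L]) <=> reg(and(F,G),L).
reg(F,L)     <=> L = [F|L1], test(F).
```

The refined semantics [Duck et al. 2004] tries rules in textual order. The second rule then fires only at the unbound end of the list, and the last atom collects the whole instance. Under that semantics a single head therefore suffices for every language. Under the standard semantics the second rule can try to unify unrelated formulas, so the program is unsound in general.

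## 5. A classification of constraint languages

By Theorem 3.4, it remains to determine when a labelling guarantees a solution.

**Definition 5.1.** A *random polymorphism* of arity $N$ is a random variable $f$ whose values are $N$-ary polymorphisms of $\Gamma$. It is *totally symmetric in law* if, for every $k$ and all $t^1,\dots,t^N\in A^k$, the distribution of the tuple $f(t^1,\dots,t^N)$ depends only on the set $\{t^1,\dots,t^N\}$.

The individual values of $f$ need not be symmetric. For linear equations modulo 2, take $f(a_1,\dots,a_N)=\sum_n c_na_n$, with $c$ uniform among the vectors of odd weight. Then $f(t^1,\dots,t^N)$ is uniform on the affine hull of its arguments, so $f$ is totally symmetric in law.

### 5.1 Necessary conditions

**Lemma 5.2.** *If every instance with a labelling is satisfiable, then $\Gamma$ has bounded width.*

*Proof.* We describe a Datalog program with predicates $E_{U,V}(x,y)$, viewed as one relation between literals $(x,U)$ and $(y,V)$. It has rules making this relation an equivalence, and rules deriving $E_{\emptyset,\emptyset}(x,y)$ and $E_{A,A}(x,y)$ for all variables.

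For each $R$ and each set $\Phi$ of quadruples $(i,U,j,V)$, let $T_\Phi$ consist of the tuples $t\in R$ such that $t_i\in U$ iff $t_j\in V$ for all members of $\Phi$. Add rules with body

$$R(x_1,\dots,x_k)\wedge\bigwedge_{(i,U,j,V)\in\Phi}E_{U,V}(x_i,x_j).$$

They derive every $E_{U',V'}(x_{i'},x_{j'})$ with $T_\Phi[i',U']=T_\Phi[j',V']$, and they report a contradiction if $T_\Phi$ is empty.

Every derived equivalence is true in every solution, so no contradiction is reported on a satisfiable instance. Conversely, suppose that none is reported. Name each literal by its equivalence class. For an atom $\alpha$ take $T_\alpha=T_\Phi$, where $\Phi$ records all derived equivalences on its arguments. This is a labelling, so the instance is satisfiable. ∎

To obtain a random polymorphism, we solve one highly symmetric instance and then choose its names at random.

**Lemma 5.3.** *If every instance with a labelling is satisfiable, then for every $N$ there is an $N$-ary random polymorphism that is totally symmetric in law.*

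*Proof.* Let $\Omega$ be a set of $2^N$ names that includes $0$ and $1$. A *naming* of a nonempty set $T$ is an injection $\nu$ from its subsets to $\Omega$ with $\nu(\emptyset)=0$ and $\nu(T)=1$.

We build a finite instance $J$ whose variables are functions from the subsets of $A$ to $\Omega$. For every $R\in\Gamma$, nonempty $T\subseteq R$ and naming $\nu$ of $T$, include the atom $R(x_1,\dots,x_k)$ with $x_i(U)=\nu(T[i,U])$. Setting $\ell(x,U)=x(U)$ and $T_\alpha=T$ gives a labelling. Hence $J$ has a solution $h$, which we extend arbitrarily to the functions not occurring in $J$.

Choose a naming $\lambda$ of $\{1,\dots,N\}$ uniformly at random, and put

$$f(a_1,\dots,a_N)=h\big(U\mapsto\lambda(\{n:a_n\in U\})\big).$$

Let $t^1,\dots,t^N\in A^k$ and $T=\{t^1,\dots,t^N\}$. The map $W\mapsto\{n:t^n\in W\}$ is injective on the subsets of $T$ and preserves the empty and the full set. Therefore $\nu(W)=\lambda(\{n:t^n\in W\})$ is a uniformly random naming of $T$.

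The $i$-th coordinate of $f(t^1,\dots,t^N)$ is $h(U\mapsto\nu(T[i,U]))$. So the distribution of this tuple depends only on $T$. If $T\subseteq R$, the tuple is the value under $h$ of the arguments of an $R$-atom of $J$, and so it belongs to $R$. Thus every value of $f$ is a polymorphism. ∎

### 5.2 Sufficiency

Put $N_\Gamma=\max\big(m^3,\max_{R\in\Gamma}|R|\big)$. In this subsection $N\ge N_\Gamma$, and $f$ is an $N$-ary random polymorphism that is totally symmetric in law. We discard values of probability zero.

A *listing* of a set is a sequence of length $N$ whose entries are exactly the elements of that set. For nonempty $T\subseteq A^k$ with $|T|\le N$, let $\mu_T$ be the distribution of $f$ on any listing of $T$, and let $T^\circ$ be its support. Both constructions commute with projections onto coordinates. If $T\subseteq R\in\Gamma$, then $T^\circ\subseteq R$.

Our plan is to replace each $T_\alpha$ in a labelling by $T_\alpha^\circ$ and apply Theorem 2.3. We first make the new relations invariant.

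**Lemma 5.4.** *We can choose $f$ so that every $T^\circ$ is preserved by all polymorphisms of $\Gamma$.*

*Proof.* Total symmetry in law is preserved by mixing distributions. There are finitely many $N$-ary operations, so we can choose $f$ whose support $\mathcal F$ contains the support of every other choice. Let $g$ be an $r$-ary polymorphism, and let $f_1,\dots,f_r$ be independent copies of $f$. Then $g(f_1,\dots,f_r)$ is again totally symmetric in law. Hence $\mathcal F$ is closed under composition with $g$. Evaluating the members of $\mathcal F$ on one listing of $T$ proves the claim. ∎

The difficulty is that $T_\alpha^\circ$ may satisfy equivalences between literals that $T_\alpha$ does not satisfy. We must show that these new equivalences cannot conflict along cycles.

Let $D\subseteq A$ be nonempty and $B\subseteq D^\circ$. For a listing $\bar a$ of $D$, let $\chi_B(\bar a)$ be the random truth value of $f(\bar a)\in B$. An equality between such truth values means equality for every value of $f$.

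Suppose that $E\subseteq D\times D'$ projects onto both factors, and let $B'\subseteq (D')^\circ$. We call $(B,B')$ *tight for $E$* if, for all $(u,w)\in E^\circ$, we have $u\in B$ iff $w\in B'$. Equivalently,

$$\chi_B(\bar a)=\chi_{B'}(\bar b)$$

for a listing $(a_1,b_1),\dots,(a_N,b_N)$ of $E$. By total symmetry in law, this holds for one listing exactly when it holds for all of them.

For $a,a'\in D$, write $a\approx_B a'$ if $(B,B)$ is tight for $\{(c,c):c\in D\}\cup\{(a,a')\}$. The set $D$ will be clear from the context. In words, changing one entry from $a$ to $a'$ does not affect $\chi_B$, provided that the other entries already cover $D$. Keeping those other entries fixed shows that $\approx_B$ is an equivalence relation.

**Lemma 5.5.**

(a) *If $\bar a,\bar a'$ are listings of $D$ with $a_n\approx_B a'_n$ for all $n$, then $\chi_B(\bar a)=\chi_B(\bar a')$.*

(b) *If $(B,B')$ is tight for $E$ and $(a,b),(a',b')\in E$, then $a\approx_B a'$ if and only if $b\approx_{B'}b'$.*

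*Proof.* (a) The conclusion depends only on the set $E$ of pairs $(a_n,a'_n)$. Since $N\ge2m^2$, we may assume that the positions form two blocks, each containing all the pairs of $E$. Change $\bar a$ into $\bar a'$ one entry at a time, finishing the first block before starting the second. At each step the other block covers $D$, so $\chi_B$ does not change.

(b) Fill the first $N-1$ positions with pairs of $E$, using every pair. Complete this sequence with $(a,b)$ to obtain $\bar a,\bar b$, and with $(a',b')$ to obtain $\bar a',\bar b'$. Tightness gives $\chi_B(\bar a)=\chi_{B'}(\bar b)$ and $\chi_B(\bar a')=\chi_{B'}(\bar b')$. Hence $\chi_B(\bar a)=\chi_B(\bar a')$ exactly when $\chi_{B'}(\bar b)=\chi_{B'}(\bar b')$. ∎

Now fix an instance with a labelling. For an atom $\alpha=R(x_1,\dots,x_k)$, call the projection of $T_\alpha$ onto positions $(i,j)$ a *link* from $x_i$ to $x_j$. We allow $i=j$. Part (b) says that a tight link matches equivalence classes, and these classes are literals whose names the labelling controls.

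**Lemma 5.6.** *Let $y_0,\dots,y_s$ be variables, with $s\ge1$, and let $B_h\subseteq D_{y_h}^\circ$. Suppose that, for $1\le h\le s$, the pair $(B_{h-1},B_h)$ is tight for a link $E_h$ from $y_{h-1}$ to $y_h$. Then $(B_0,B_s)$ is tight for every link $E$ from $y_0$ to $y_s$.*

*Proof.* By Lemma 5.5(b), $E_h$ induces a bijection between the classes of $\approx_{B_{h-1}}$ and those of $\approx_{B_h}$. Number the classes in $D_{y_h}$ as $K_{h,1},\dots,K_{h,r}$, so that

$$E_h\subseteq\bigcup_{c=1}^r K_{h-1,c}\times K_{h,c}.$$

By (1), $\ell(y_{h-1},K_{h-1,c})=\ell(y_h,K_{h,c})$ for all $h$ and $c$. Hence $\ell(y_0,K_{0,c})=\ell(y_s,K_{s,c})$. Applying (1) in the other direction, to the atom that defines $E$, gives

$$E\subseteq\bigcup_{c=1}^r K_{0,c}\times K_{s,c}.$$

Since $r\le m$ and $N\ge m^3$, we can divide the $N$ positions into $r$ blocks of size at least $m^2$. List each $E_h$ so that block $c$ contains exactly its pairs from the classes numbered $c$. Call the two resulting sequences $\bar a^h$ and $\bar b^h$. List $E$ in the same way, obtaining $\bar a$ and $\bar b$.

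Tightness gives $\chi_{B_{h-1}}(\bar a^h)=\chi_{B_h}(\bar b^h)$ for every $h$. Lemma 5.5(a) gives

$$\chi_{B_0}(\bar a)=\chi_{B_0}(\bar a^1),\qquad \chi_{B_h}(\bar b^h)=\chi_{B_h}(\bar a^{h+1})\ \ (1\le h<s),\qquad \chi_{B_s}(\bar b^s)=\chi_{B_s}(\bar b).$$

Chaining these equalities yields $\chi_{B_0}(\bar a)=\chi_{B_s}(\bar b)$. ∎

**Lemma 5.7.** *If $\Gamma$ also has bounded width, then every instance with a labelling is satisfiable.*

*Proof.* Choose $f$ as in Lemma 5.4. Form a network whose nodes are the variables and the atoms of the instance, with $P_x=D_x^\circ$ and $P_\alpha=T_\alpha^\circ$. Join $\alpha$ to each of its arguments $x_i$ by the relation $\{(t,t_i):t\in T_\alpha^\circ\}$. If a variable occurs in several positions, these positions give the same relation. A solution of the network yields a solution of the instance, because $T_\alpha^\circ\subseteq R$.

Let $\kappa$ be the largest arity in $\Gamma$, and regard all values as elements of $A^\kappa$ by repeating their last coordinate. By Lemma 5.4 and Theorem 2.2(a), the relations of the network form a language of bounded width. It remains to check (W1) and (W2).

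Each node $u$ carries a probability distribution $\mu_u$ with support $P_u$, namely $\mu_{D_x}$ or $\mu_{T_\alpha}$. Each relation $P_{uw}$ is the support of a distribution with marginals $\mu_u$ and $\mu_w$. If $B'$ is the image of $B\subseteq P_u$ under $P_{uw}$, it follows that $\mu_w(B')\ge\mu_u(B)$. In case of equality,

$$a\in B\iff b\in B'\qquad\text{for all }(a,b)\in P_{uw}.$$

We then call the step *exact*. Reversing an exact step takes $B'$ back to $B$.

If a closed walk takes $B$ to itself, the measure is constant along it, so all its steps are exact. This proves (W1).

For (W2), suppose that $B+p+q=B$, with $p$ nonempty. All the steps of $p$ are exact. Let $y_0,\dots,y_s$ be the variables visited by $p$, and let $B_0,\dots,B_s$ be the sets carried at these visits. The two exact steps from $y_{h-1}$ through an atom to $y_h$ say that $(B_{h-1},B_h)$ is tight for a link. There are two cases.

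- If $p$ starts at a variable $x$, then $B_0=B$ and $B_s=B+p$. The diagonal of $D_x$ is a link from $x$ to $x$, so Lemma 5.6 gives $B_0=B_s$.
- If $p$ starts at an atom $\alpha$, write $y_0=x_i$ and $y_s=x_j$ for arguments of $\alpha$. Exactness of the first and last steps gives $B=T_\alpha^\circ[i,B_0]$ and $B+p=T_\alpha^\circ[j,B_s]$. These sets are equal, trivially if $s=0$ and by Lemma 5.6 otherwise.

Theorem 2.3 now provides a solution. ∎

### 5.3 The classification

**Theorem 5.8.** *Let $\Gamma$ be a finite language over a finite domain. For solvers as in Definition 2.1, with equality of finite terms as the only built-in, the following are equivalent:*

1. *$\Gamma$ has a complete CHR$_1$ solver;*
2. *the terminating solver $\mathcal U_\Gamma$ is complete;*
3. *$\Gamma$ has bounded width and has random polymorphisms of all arities that are totally symmetric in law;*
4. *$\Gamma$ has bounded width and has such a random polymorphism of arity $N_\Gamma$.*

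*Moreover, these conditions are decidable from $\Gamma$.*

*Proof.* By Theorem 3.4, conditions 1 and 2 both say that every instance with a labelling is satisfiable. This implies condition 3 by Lemmas 5.2 and 5.3. Condition 3 implies condition 4, and Lemma 5.7 closes the cycle.

Bounded width is decidable by Theorem 2.2(b). Definition 5.1 imposes linear equations on the probabilities of the finitely many $N$-ary polymorphisms. Each requirement compares two lists of $N$ tuples, which together form a matrix with $k$ rows and $2N$ columns. Repeated rows can be deleted, so it suffices to consider $k\le m^{2N}$. Thus the second half of condition 4 is a finite linear feasibility problem. ∎

On two elements the classification can be made explicit.

**Corollary 5.9.** *A language on $\{0,1\}$ has a complete CHR$_1$ solver if and only if at least one of the following holds:*

- *a constant operation, $\wedge$ or $\vee$ is a polymorphism;*
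- *every relation is a conjunction of conditions of the forms $x=0$, $x=1$, $x=y$ and $x\ne y$.*

*Proof.* Take an instance with a labelling. In the first case, assigning to each $x$ the constant, $\min D_x$ or $\max D_x$, respectively, gives a solution. In the second case, order the names linearly with $0<1$, and put $h(x)=1$ exactly when $\ell(x,\{1\})>\ell(x,\{0\})$. These two names are distinct, and (1) shows that $h$ satisfies all four kinds of condition.

Conversely, suppose that $\Gamma$ has a complete CHR$_1$ solver and that the first case does not hold. Then all unary polymorphisms are bijections. By Post's classification [1941], an idempotent Boolean clone containing neither $\wedge$ nor $\vee$ consists of the projections, the idempotent affine operations, the monotone self-dual operations, or all idempotent self-dual operations. We apply this to the idempotent polymorphisms of $\Gamma$. Theorem 2.2(c) excludes the first two possibilities.

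In the third possibility, take a ternary random polymorphism $f$ that is totally symmetric in law. Negate $f$ whenever $f(0,0,0)=1$, in which case negation is a polymorphism. This makes $f$ idempotent. It preserves symmetry in law, as one sees by appending a constant coordinate $0$ to the tuples in Definition 5.1. Monotonicity now gives

$$f(0,0,1)\le f(0,1,1)\ge f(0,1,0)\le f(1,1,0).$$

These four random bits have the same distribution, so they are equal. But self-duality requires $f(0,0,1)\ne f(1,1,0)$.

In the remaining possibility, both majority and $x\oplus y\oplus z$ are polymorphisms. By the first, each relation is determined by its projections onto at most two coordinates. By the second, those projections are affine. This is the second case of the statement. ∎

Neither half of condition 3 can be dropped. The language of 2-SAT has bounded width but no complete single-headed solver. Three-variable linear equations modulo 2 have the required random polymorphisms but do not have bounded width.

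Every language of width one, that is, every language solved by arc consistency, satisfies condition 3, since it has totally symmetric polymorphisms of all arities [Feder and Vardi 1998; Dalmau and Pearson 1999]. The language of 2-colouring satisfies condition 3 and does not have width one. So the class of Theorem 5.8 lies strictly between width one and bounded width.

## 6. Conclusions and related works

Under the three assumptions of Section 1, we have determined how many heads a complete solver needs for each finite language over a finite domain. One head suffices exactly under the conditions of Theorem 5.8, and two suffice otherwise.

The closest work is that of Di Giusto, Gabbrielli and Meo [2012]. Their separation applies to more general constraint theories and translations than ours, but it requires answers to be preserved exactly. The observation that copies of a single-headed atom can imitate one another comes from their Section 4.2. In Lemma 3.3 the copies have different arguments, and their effects are combined again. Their hierarchy between $n$ and $n+1$ heads also concerns answers, so it is compatible with Proposition 4.3. Sneyers [2008] and Gabbrielli, Mauro, Meo and Sneyers [2010] obtain limitations of single heads from decidability in the absence of function symbols. Our limitations hold for a Turing complete fragment.

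The program $\mathcal U_\Gamma$ uses familiar ideas. Apt and Monfroy [2001] generate rules that enforce arc consistency, and substitution of equivalent literals is standard in SAT preprocessing. The generalized propagation of Le Provost and Wallace [1993] extracts information common to the answers of a constraint. Anti-unification is due to Plotkin [1970] and Reynolds [1970]. Our contribution here is the proof that no single-headed program can do better than $\mathcal U_\Gamma$.

The instance in Lemma 5.3 refines the power-set construction of Feder and Vardi [1998] by adding names. Lemma 5.7 rests on the bounded width theorem of Barto and Kozik [2014], and its use of weights that cannot decrease along a walk follows their work on robust satisfiability [2016]. Distributions on polymorphisms are also standard for valued constraints. There, distributions supported on symmetric operations characterize the power of linear programming [Kolmogorov, Thapper and Živný 2015]. Definition 5.1 requires symmetry of the distribution only, and we know of no earlier characterization that uses it.

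Two questions remain open. The first is the classification over infinite domains, where our negative results apply through finite subdomains, as in Corollary 4.2. The second is the classification for richer built-in theories, such as linear equations. The answer must depend on the theory, since one head suffices whenever the relations of $\Gamma$ are themselves built in.

## References

- Apt, K. R. and Monfroy, E. 2001. Constraint programming viewed as rule-based programming. *Theory and Practice of Logic Programming* 1(6).
- Barto, L. and Kozik, M. 2014. Constraint satisfaction problems solvable by local consistency methods. *Journal of the ACM* 61(1).
- Barto, L. and Kozik, M. 2016. Robustly solvable constraint satisfaction problems. *SIAM Journal on Computing* 45(4). Numbering as in arXiv:1512.01157.
- Dalmau, V. and Pearson, J. 1999. Closure functions and width 1 problems. In *Proc. CP 1999*.
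- Di Giusto, C., Gabbrielli, M. and Meo, M. C. 2012. On the expressive power of multiple heads in CHR. *ACM Transactions on Computational Logic* 13(1). arXiv:0804.3351.
- Duck, G. J., Stuckey, P. J., García de la Banda, M. and Holzbaur, C. 2004. The refined operational semantics of Constraint Handling Rules. In *Proc. ICLP 2004*.
- Feder, T. and Vardi, M. Y. 1998. The computational structure of monotone monadic SNP and constraint satisfaction: a study through Datalog and group theory. *SIAM Journal on Computing* 28(1).
- Frühwirth, T. 1998. Theory and practice of Constraint Handling Rules. *Journal of Logic Programming* 37.
- Gabbrielli, M., Mauro, J., Meo, M. C. and Sneyers, J. 2010. Decidability properties for fragments of CHR. *Theory and Practice of Logic Programming* 10. arXiv:1007.4476.
- Kolmogorov, V., Thapper, J. and Živný, S. 2015. The power of linear programming for general-valued CSPs. *SIAM Journal on Computing* 44(1).
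- Larose, B. and Zádori, L. 2007. Bounded width problems and algebras. *Algebra Universalis* 56.
- Le Provost, T. and Wallace, M. 1993. Generalized constraint propagation over the CLP scheme. *Journal of Logic Programming* 16.
- Plotkin, G. D. 1970. A note on inductive generalization. *Machine Intelligence* 5.
- Post, E. L. 1941. *The Two-Valued Iterative Systems of Mathematical Logic*. Princeton University Press.
- Reynolds, J. C. 1970. Transformational systems and the algebraic structure of atomic formulas. *Machine Intelligence* 5.
- Sneyers, J. 2008. Turing-complete subclasses of CHR. In *Proc. ICLP 2008*.
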